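# A SHORT PROOF OF THE LIMIT THEOREM BEHIND THE FIC FOR LOCALLY STATIONARY GAUSSIAN PROCESSES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The focused information criteria of Hermansen and Hjort for time series rest on one theorem about locally stationary Gaussian models. It says that, under local alternatives, the score has a shifted normal limit and the observed information is consistent. We give a short and self-contained proof. The limiting transfer function is assumed to be free of zeros and continuously differentiable in frequency, and the model to be twice differentiable in its parameters. The conditions follow from those of Hermansen and Hjort when their continuity requirements are read as joint in all variables; without some control in the parameter the statement is false. The proof uses that slowly modulated waves are approximately multiplied by the local spectral density when the covariance matrix is applied to them. It needs no explicit approximation to the inverse covariance matrix, no rates for trace approximations and no central limit theorem.

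*Key words and phrases.* Focused inference, local alternatives, locally stationary processes, observed information, Toeplitz matrices.

## 1. INTRODUCTION AND SUMMARY

The focused information criterion (FIC) of Claeskens & Hjort (2003) ranks candidate models by the estimated risk with which they estimate a chosen quantity. To carry it over to a new class of models, one needs the limit of the score when the true parameter is at distance $O(1/\sqrt n)$ from the narrow model, along with consistency of the observed information. Hermansen & Hjort (2015, Theorem 9.3) provide both for the locally stationary Gaussian processes of Dahlhaus (1997). This is their most general result, and their Propositions 3.2 and 8.3, for stationary series without and with trend, are derived from it.

Their proof computes the mean of the score and refers to the proof of Theorem 2.4 in Dahlhaus (1996a) for the rest. Most of the work lies in Lemma A.5 of that paper, which evaluates traces and quadratic forms for products of covariance matrices and their inverses. Such results are obtained by constructing an explicit approximate inverse and estimating its error, see Dahlhaus (1996b, 2000). The score limit also follows from local asymptotic normality and Le Cam's third lemma, but local asymptotic normality rests on the same matrix theory; see Dahlhaus (2012, Section 5) for an overview. For stationary series, not necessarily Gaussian, Norlyk (2026) handles the exact Gaussian criterion through prediction theory and a uniform Baxter inequality.

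The present proof replaces this machinery by two observations. First, it is enough to know how a matrix acts on the waves $g(t/n)e^{i\omega t}$. This knowledge passes at once to products and bounded inverses. Taking $\omega=0$ gives the trend part of the Fisher information, and averaging over $\omega$ gives the trace part. Second, the observed information converges under every local alternative, and the normal limit of the score, shift included, then follows by a change of measure. The outside results used are Parseval's identity, Fejér's theorem and the continuity theorem for moment generating functions.

Both observations have a history. Reading off a symbol from modulated waves, and getting a lower bound from the reciprocal symbol, are standard for pseudodifferential operators (Hörmander, 1965). Related approximate eigenvectors appear in Grenander (1954) and Trefethen & Chapman (2004), and Camper & Mitkovski (2024) compute Szegő limits by averaging over a continuous frame. Matrices with slowly varying diagonals go back to Kac, Murdock & Szegő (1953). The theory of generalised locally Toeplitz sequences (Garoni & Serra-Capizzano, 2017) builds an algebra of symbols from single diagonals, as we do. Its symbols ignore perturbations of rank $o(n)$, however, so they determine neither the smallest eigenvalue nor the quadratic forms needed here. The idea of deriving normality from convergence of the information is that of Sweeting (1980); see also Geyer (2013). Our contribution is to combine these ideas into a complete elementary proof.

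Section 2 contains the two matrix lemmas, and the theorem is stated and proved in Section 3. Section 4 gives some concluding remarks. The Appendix, which the proof does not use, discusses how the conditions must depend on the parameter.

## 2. MATRICES ACTING ON WAVES

We write $\|\cdot\|$ for Euclidean, $L^2$ and operator norms, and $O(1)$ and $o(1)$ refer to these. A star denotes the adjoint. For a continuous $g:[0,1]\to\mathbb C$ and a frequency $\omega$, define the wave

$$w_n(g,\omega)=n^{-1/2}\big(g(t/n)e^{i\omega t}\big)_{t=1}^n .$$

As an illustration, shifting the coordinates of this vector by one place multiplies it by $e^{\pm i\omega}$, up to an error $o(1)$, since $g$ hardly changes in one step and one boundary coordinate is negligible.

In general, let $\sigma$ be continuous on $[0,1]\times[-\pi,\pi]$. We say that the $n\times n$ matrices $M_n$ have *symbol* $\sigma$, written $M_n\sim\sigma$, if $\|M_n\|=O(1)$ and

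$$M_nw_n(g,\omega)=w_n\big(\sigma(\cdot,\omega)g,\omega\big)+o(1)\qquad\text{for each fixed } g \text{ and } \omega. \tag{2.1}$$

No uniformity in $g$ or $\omega$ is required. Adding a matrix of norm $o(1)$ does not change the symbol.

**Lemma 2.1.** *Let $M_n\sim\sigma$ and $L_n\sim\tau$. Then $M_n+L_n\sim\sigma+\tau$ and $M_nL_n\sim\sigma\tau$. If $\sigma$ has no zeros and $\|M_n^{-1}\|=O(1)$, then $M_n^{-1}\sim1/\sigma$. Moreover, for real continuous $g_1,g_2$ and $\mathbf g_l=(g_l(t/n))_{t=1}^n$,*

$$\frac1n\mathbf g_1^{\rm t}M_n\mathbf g_2\to\int_0^1g_1(u)g_2(u)\sigma(u,0)\,du,\qquad \frac1n\operatorname{tr}M_n\to\frac1{2\pi}\int_0^1\!\int_{-\pi}^{\pi}\sigma(u,\omega)\,d\omega\,du. \tag{2.2}$$

*Proof.* Sums are clear. Suppressing $\omega$, we have

$$M_nL_nw_n(g)=M_nw_n(\tau g)+o(1)=w_n(\sigma\tau g)+o(1).$$

For the inverse, multiply $M_nw_n(g/\sigma)=w_n(g)+o(1)$ by $M_n^{-1}$. Next, (2.1) and convergence of Riemann sums give

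$$w_n(g_1,\omega)^*M_nw_n(g_2,\omega)\to\int_0^1g_1(u)g_2(u)\sigma(u,\omega)\,du .$$

The case $\omega=0$ is the first limit in (2.2). Orthogonality of the exponentials gives the identity

$$\frac1n\operatorname{tr}M_n=\frac1{2\pi}\int_{-\pi}^{\pi}w_n(1,\omega)^*M_nw_n(1,\omega)\,d\omega .$$

The integrand is bounded by $\|M_n\|$, so the second limit follows by bounded convergence. $\square$

We next find the symbols of covariance matrices. Let $\mathcal A$ be the space of complex functions $a(u,\omega)$ on $[0,1]\times\mathbb R$ that are $2\pi$-periodic in $\omega$, with $a$ and $\partial_\omega a$ continuous. The norm $\|a\|_{\mathcal A}=\sup|a|+\sup|\partial_\omega a|$ is submultiplicative. Define $T_n(a):L^2(-\pi,\pi)\to\mathbb C^n$ by

$$\{T_n(a)\phi\}_t=\int_{-\pi}^{\pi}e^{i\omega t}a(t/n,\omega)\phi(\omega)\,d\omega, \tag{2.3}$$

and put $\Sigma_n(a,b)=T_n(a)T_n(b)^*$. This is the matrix with elements

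$$\Sigma_n(a,b)_{st}=\int_{-\pi}^{\pi}e^{i\omega(s-t)}a(s/n,\omega)\overline{b(t/n,\omega)}\,d\omega .$$

**Lemma 2.2.** *Let $a,b\in\mathcal A$. Then*

*(i) $\|T_n(a)\|\le C\|a\|_{\mathcal A}$, with $C$ an absolute constant;*

*(ii) $\Sigma_n(a,b)\sim2\pi a\bar b$;*

*(iii) if $a$ has no zeros, the smallest eigenvalue of $\Sigma_n(a,a)$ is bounded away from zero for large $n$.*

*Proof.* (i) Write $a(u,\omega)=\sum_ja_j(u)e^{ij\omega}$ and $x_k=\int_{-\pi}^{\pi} e^{ik\omega}\phi(\omega)\,d\omega$. By Parseval's identity, $\sum_j(1+j^2)|a_j(u)|^2\le\|a\|_{\mathcal A}^2$ and $\sum_k|x_k|^2=2\pi\|\phi\|^2$. The Cauchy–Schwarz inequality now gives

$$\|T_n(a)\phi\|^2=\sum_{t=1}^n\Big|\sum_ja_j(t/n)x_{t+j}\Big|^2\le\|a\|_{\mathcal A}^2\sum_{t=1}^n\sum_j\frac{|x_{t+j}|^2}{1+j^2}\le2\pi\|a\|_{\mathcal A}^2\|\phi\|^2\sum_j\frac1{1+j^2}.$$

(ii) We prove this together with

$$\Sigma_n(a,b)=\Sigma_n(a\bar b,1)+o(1). \tag{2.4}$$

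Fix $g$ and $\omega$ in (2.1). The errors in both claims are sesquilinear in $(a,b)$, and by (i) they are at most a constant times $\|a\|_{\mathcal A}\|b\|_{\mathcal A}$, uniformly in $n$. It is therefore enough to check the claims on a set with dense linear span in $\mathcal A$. The functions $\alpha(u)e^{ij\omega}$, with $\alpha$ continuous and $j$ an integer, form such a set. Indeed, Fejér means in $\omega$ commute with $\partial_\omega$, and those of the uniformly continuous functions $a$ and $\partial_\omega a$ converge uniformly in $(u,\omega)$.

For $a=\alpha(u)e^{ij\omega}$ and $b=\beta(u)e^{ik\omega}$ the matrix has a single nonzero diagonal,

$$\Sigma_n(a,b)_{st}=2\pi\,\alpha(s/n)\overline{\beta(t/n)}\,\mathbf 1\{t=s+j-k\}.$$

Replacing $\beta(t/n)$ by $\beta(s/n)$ changes its elements by $o(1)$, uniformly, which proves (2.4). Apart from at most $|j-k|$ boundary rows, which contribute $O(n^{-1/2})$ to the error in (2.1), coordinate $s$ of $\Sigma_n(a,b)w_n(g,\omega)$ is

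$$n^{-1/2}\big\{2\pi\,\alpha(s/n)\overline{\beta(s/n)}e^{i(j-k)\omega}\,g(s/n)e^{i\omega s}+o(1)\big\},$$

again uniformly in $s$. This proves (2.1) with $\sigma=2\pi a\bar b$.

(iii) The function $b=1/\bar a$ belongs to $\mathcal A$, and (2.4) gives $T_n(b)T_n(a)^*=\Sigma_n(1,1)+o(1)=2\pi I+o(1)$. Hence, for large $n$ and all $x\in\mathbb C^n$,

$$\|x\|^2\le\|T_n(b)T_n(a)^*x\|^2\le C^2\|b\|_{\mathcal A}^2\;x^*\Sigma_n(a,a)x.\qquad\square$$

## 3. THE LIMIT EXPERIMENT FOR LOCALLY STATIONARY PROCESSES

**3.1. The model and regularity conditions.** Let $\eta=(\theta,\gamma)\in\mathbb R^{p+q}$ collect all parameters, and let $\eta_0=(\theta_0,\gamma_0)$ be an inner point of the parameter space. The observations are from the real Gaussian process

$$Y_{n,t}=m(t/n,\eta)+\int_{-\pi}^{\pi}e^{i\omega t}A^\circ_{t,n}(\omega,\eta)\,d\xi(\omega),\qquad t=1,\dots,n,$$

where $\xi$ has orthonormal increments. Thus the data vector $\mathbf y$ has the law $P_\eta=\mathrm N_n(\mathbf m,\Sigma)$, where $\mathbf m=(m(t/n,\eta))_{t=1}^n$ and $\Sigma=T^\circ T^{\circ*}$. Here $T^\circ$ is the operator (2.3) with $A^\circ_{t,n}(\omega,\eta)$ in place of $a(t/n,\omega)$. Local stationarity means that $A^\circ_{t,n}(\omega,\eta)$ is close to $A(t/n,\omega,\eta)$, for a function $A$ that is $2\pi$-periodic in $\omega\in\mathbb R$. The local spectral density is $f=|A|^2$. A subscript zero means evaluation at $\eta_0$.

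**Assumption 3.1.** On a neighbourhood of $\eta_0$, the functions $A^\circ_{t,n}$, $A$ and $m$ are twice differentiable in $\eta$. With $D$ any partial derivative in $\eta$ of order 0, 1 or 2:

(i) $|D\{A^\circ_{t,n}(\omega,\eta)-A(t/n,\omega,\eta)\}|\le K/n$ for a constant $K$;

(ii) $DA$, $\partial_\omega DA$ and $Dm$ are jointly continuous in their arguments;

(iii) $A_0$ has no zeros.

**Remark 3.2.** These are the conditions of Hermansen & Hjort (2015), namely their definition of local stationarity and their Assumption 9.1, with all differentiability in $u$ left out. That assumption does not spell out how its conditions depend on the parameter, and it displays the derivatives of $m$ at $\gamma_0$, although the theorem evaluates them at nearby points. We read it in the usual way, as holding near $\eta_0$ with continuity in all variables. The Appendix covers the other natural reading, in which the conditions hold uniformly in $\eta$, and shows that the theorem fails if neither is imposed.

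With $R=\Sigma^{-1}$ and $\mathbf r=\mathbf y-\mathbf m$, the log-likelihood is

$$\ell_n(\eta)=-\tfrac12\{n\log2\pi+\log|\Sigma|+\mathbf r^{\rm t}R\mathbf r\}.$$

We show below that $R$ exists for large $n$ and $\eta$ near $\eta_0$. Put $Z_n=\nabla\ell_n(\eta_0)/\sqrt n$ and $\widehat J_n(\eta)=-\nabla^2\ell_n(\eta)/n$, and let

$$J=\frac1{4\pi}\int_0^1\!\int_{-\pi}^{\pi}\frac{\nabla f_0(u,\omega)\nabla f_0(u,\omega)^{\rm t}}{f_0(u,\omega)^2}\,d\omega\,du+\frac1{2\pi}\int_0^1\frac{\nabla m_0(u)\nabla m_0(u)^{\rm t}}{f_0(u,0)}\,du .$$

This is $J_{\rm wide}$ of Hermansen & Hjort (2015, equation (9.2)), where $\Psi_0$ is to be read as $\nabla\log f_0$. Its blocks corresponding to $(\theta,\gamma)$ are $J_{00},J_{01},J_{10},J_{11}$.

**3.2. The observed information.** Both parts of the theorem will follow from one law of large numbers.

**Proposition 3.3.** *Suppose Assumption 3.1 holds. Let $\rho_n\to0$ and*

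$$\Delta_n=\sup_{\|\eta-\eta_0\|\le\rho_n}\|\widehat J_n(\eta)-J\| .$$

*Then $\mathrm E_{\eta_n}\Delta_n\to0$ for every deterministic sequence $\eta_n\to\eta_0$.*

*Proof.* Call a deterministic scalar, vector or operator depending on $(n,\eta)$ *steady* if it is $O(1)$ and differs by $o(1)$ from its value at $(n,\eta_0)$, as $n\to\infty$ and $\eta\to\eta_0$ in any manner. Sums and products of steady quantities are steady, and so is $n^{-1}\operatorname{tr}$ of a steady matrix.

By Assumption 3.1(ii), $D\mathbf m/\sqrt n$ is steady, and $DA\to DA_0$ in $\mathcal A$ as $\eta\to\eta_0$. Let $DT^\circ$ be the operator obtained by differentiating the kernel of $T^\circ$. The kernel of $DT^\circ-T_n(DA)$ is bounded by $K/n$, so by Cauchy–Schwarz this operator has norm at most $K(2\pi/n)^{1/2}$. Lemma 2.2(i) therefore gives

$$DT^\circ=T_n(DA_0)+o(1). \tag{3.1}$$

We may differentiate $\Sigma=T^\circ T^{\circ*}$ under the integral sign, the derivatives being bounded, and (3.1) shows that each $D\Sigma$ is steady. Writing subscripts $j,k$ on $\Sigma$, $R$ and $\mathbf m$ for derivatives in $\eta_j,\eta_k$, we have in particular

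$$\Sigma=\Sigma_n(A_0,A_0)+o(1),\qquad\Sigma_j=\Sigma_n(\partial_jA_0,A_0)+\Sigma_n(A_0,\partial_jA_0)+o(1).$$

By Lemma 2.2(iii), $R$ exists and is $O(1)$. The identities $R-R_0=R(\Sigma_0-\Sigma)R_0$ and $R_j=-R\Sigma_jR$ then show that each $DR$ is steady. At $\eta_0$, Lemmas 2.2(ii) and 2.1 give $\Sigma_j\sim2\pi\partial_jf_0$ and $R\sim1/(2\pi f_0)$. Hence, by (2.2),

$$F_{jk}=\frac1{2n}\operatorname{tr}(R\Sigma_jR\Sigma_k)+\frac1n\mathbf m_j^{\rm t}R\,\mathbf m_k\;\to\;(J)_{jk} \tag{3.2}$$

at $\eta_0$. Since $F_{jk}$ is steady, the same limit holds at $\eta_n$.

Now $-\partial_j\ell_n=\frac12\{\mathbf r^{\rm t}R_j\mathbf r-\operatorname{tr}(R_j\Sigma)\}-\mathbf m_j^{\rm t}R\mathbf r$. Differentiating again, with $\mathbf c=R_j\mathbf m_k+R_k\mathbf m_j+R\,\mathbf m_{jk}$, gives

$$\widehat J_n(\eta)_{jk}=F_{jk}+\frac1{2n}\{\mathbf r^{\rm t}R_{jk}\mathbf r-\operatorname{tr}(R_{jk}\Sigma)\}-\frac1n\mathbf c^{\rm t}\mathbf r. \tag{3.3}$$

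At $\eta=\eta_n$ we have $\mathbf r\sim\mathrm N_n(0,\Sigma)$ under $P_{\eta_n}$. The last two terms then have mean zero and variances $\operatorname{tr}\{(R_{jk}\Sigma)^2\}/(2n^2)$ and $\mathbf c^{\rm t}\Sigma\mathbf c/n^2$, both $O(1/n)$. Together with (3.2), this gives $\mathrm E_{\eta_n}\|\widehat J_n(\eta_n)-J\|\to0$.

Finally, (3.3) is a quadratic polynomial in $\mathbf y/\sqrt n$ whose scalar, vector and matrix coefficients are steady. Thus, with a deterministic $o(1)$,

$$\sup_{\|\eta-\eta_0\|\le\rho_n}\|\widehat J_n(\eta)-\widehat J_n(\eta_n)\|\le o(1)\,(1+\|\mathbf y\|^2/n). \tag{3.4}$$

Since $\mathrm E_{\eta_n}\|\mathbf y\|^2=\|\mathbf m\|^2+\operatorname{tr}\Sigma=O(n)$, the result follows. $\square$

**3.3. The score function.** Let $P_\delta$ be the law of the data at the parameter $(\theta_0,\gamma_0+\delta/\sqrt n)$. Here $\delta$ collects the perturbations of both the transfer function and the trend, written $(\delta_1,\delta_2)$ by Hermansen & Hjort (2015). The following is their Theorem 9.3.

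**Theorem 3.4.** *Suppose Assumption 3.1 holds. Then, under $P_\delta$,*

$$Z_n\to_d\begin{pmatrix}J_{01}\delta\\J_{11}\delta\end{pmatrix}+Z,\qquad Z\sim\mathrm N_{p+q}(0,J).$$

*Also, $\widehat J_n(\bar\eta_n)\to_{P_\delta}J$ for every random sequence $\bar\eta_n\to_{P_\delta}\eta_0$.*

*Proof.* For the second claim, let $\rho_n\to0$ so slowly that $P_\delta\{\|\bar\eta_n-\eta_0\|\le\rho_n\}\to1$, and apply Proposition 3.3.

For the first claim take $\rho_n=n^{-1/4}$ and $G_n=\{\Delta_n\le1\}$. For fixed $h\in\mathbb R^{p+q}$, write $P^h$ and $\mathrm E^h$ for probability and expectation at $\eta_0+h/\sqrt n$. Proposition 3.3 shows that $\Delta_n\to0$ in $P^h$-probability for every $h$, and in particular $P^h(G_n)\to1$. By Taylor's formula, for large $n$,

$$\ell_n(\eta_0+h/\sqrt n)=\ell_n(\eta_0)+h^{\rm t}Z_n-\tfrac12h^{\rm t}Jh+\varepsilon_n(h),\qquad|\varepsilon_n(h)|\le\tfrac12\|h\|^2\Delta_n .$$

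Subtracting this from the same formula at $h+v$ gives

$$\exp(v^{\rm t}Z_n)=\exp\{v^{\rm t}Jh+\tfrac12v^{\rm t}Jv+\varepsilon_n(h)-\varepsilon_n(h+v)\}\,\frac{dP^{h+v}}{dP^h}.$$

Integrating over $G_n$, we obtain

$$\mathrm E^h\big[e^{v^{\rm t}Z_n}\mathbf 1_{G_n}\big]=e^{v^{\rm t}Jh+v^{\rm t}Jv/2}\;\mathrm E^{h+v}\big[e^{\varepsilon_n(h)-\varepsilon_n(h+v)}\mathbf 1_{G_n}\big].$$

The last integrand is bounded by a constant and tends to one in $P^{h+v}$-probability, so its expectation tends to one. The moment generating function of $Z_n$ under $P^h(\cdot\mid G_n)$ therefore converges, at every $v$, to that of $\mathrm N_{p+q}(Jh,J)$.

Pointwise convergence of finite moment generating functions to that of a distribution implies weak convergence to it (Curtiss, 1942, applied to each linear combination). Since $P^h(G_n)\to1$, the conditioning can be dropped. Taking $h=(0,\delta)$ gives $Jh=(J_{01}\delta,J_{11}\delta)$ and completes the proof. $\square$

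## 4. CONCLUDING REMARKS

*A. Scope.* The proof does not require $J$ to be invertible, and the trend and the transfer function may share parameters. Stationary errors correspond to $A^\circ_{t,n}=A=f^{1/2}$. The error rates in Lemma A.5 of Dahlhaus (1996a) are not recovered, and the theorem does not need them. The random terms in (3.3) are centred exactly, so no trace approximation is ever multiplied by $\sqrt n$.

*B. Seasonal trends.* Hermansen & Hjort (2015, Section 10) also discuss periodic trends. Suppose the mean is a real finite sum $\sum_lg_l(t/n,\eta)e^{i\omega_lt}$, with known distinct $\omega_l\in(-\pi,\pi]$ and amplitudes satisfying the conditions on $m$. Then $D\mathbf m/\sqrt n$ is a steady sum of waves. Waves of different frequencies are asymptotically orthogonal, as one sees by approximating the amplitudes by step functions and summing geometric series. The proof therefore goes through, with (2.1) used in (3.2), and the second term of $J$ becomes

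$$\frac1{2\pi}\sum_l\int_0^1\frac{\overline{\nabla g_l(u,\eta_0)}\,\nabla g_l(u,\eta_0)^{\rm t}}{f_0(u,\omega_l)}\,du .$$

## 5. APPENDIX

We justify the two claims made in Remark 3.2.

Some control of the second derivatives in the parameter is necessary. Let the observations be independent $\mathrm N(m(\gamma),1)$, with $m(\gamma)=\gamma+\gamma^6\sin(\gamma^{-3})$, $m(0)=0$ and $\gamma_0=\delta=0$. This model is twice differentiable in $\gamma$, and all derivatives in $u$ and $\omega$ vanish. With $\bar y$ the sample mean,

$$\widehat J_n(\gamma)=m'(\gamma)^2+m''(\gamma)\{m(\gamma)-\bar y\}.$$

Choose $\bar\gamma_n\to0$ with $\sin(\bar\gamma_n^{-3})=1$ and $\sqrt n\,\bar\gamma_n\to\infty$. Then $m''(\bar\gamma_n)=30\bar\gamma_n^4-9\bar\gamma_n^{-2}$, so $\widehat J_n(\bar\gamma_n)=-9\bar\gamma_n^{-1}\{1+o_P(1)\}$, whereas $J=1$.

On the other hand, uniformity in the parameter can replace continuity. Instead of Assumption 3.1(ii), suppose that $DA$, $\partial_\omega DA$ and $Dm$ are uniformly bounded and equicontinuous in $(u,\omega)$ as $\eta$ varies. By the Arzelà–Ascoli theorem, $DA$ and $Dm$ range over relatively compact subsets of $\mathcal A$ and $C[0,1]$. Derivatives of order at most one converge uniformly as $\eta\to\eta_0$, by the mean value theorem, and hence also in these spaces. Everything built from them remains steady, and (3.2) holds.

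Let $H_n(a,g)$ be the right side of (3.3) with $\partial_j\partial_kT^\circ$ replaced by $T_n(a)$, with $\partial_j\partial_km$ replaced by $g$, and with everything else evaluated at $\eta_n$. As in (3.4), uniformly for $\|\eta-\eta_0\|\le\rho_n$,

$$\big|\widehat J_n(\eta)_{jk}-H_n\big(\partial_j\partial_kA(\cdot,\cdot,\eta),\,\partial_j\partial_km(\cdot,\eta)\big)\big|\le o(1)(1+\|\mathbf y\|^2/n).$$

For fixed $(a,g)$, the variance bounds following (3.3) give $H_n(a,g)\to(J)_{jk}$ in mean. Also, $H_n$ is Lipschitz in $(a,g)$ with constant $O(1)(1+\|\mathbf y\|^2/n)$. Taking a finite $\epsilon$-net of the relatively compact range of $(a,g)$ gives $\limsup_n\mathrm E_{\eta_n}\Delta_n=O(\epsilon)$. Since $\epsilon$ is arbitrary, Proposition 3.3 holds under this reading too, and with it Theorem 3.4.
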